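# Survival Kernets Without Sample Splitting: A Sharp Accuracy Guarantee for Embeddings Learned from the Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A survival kernet embeds the data with a neural net, clusters the embedded training points, and predicts with a kernel-weighted Kaplan–Meier estimator over the clusters. Its known accuracy guarantee (Chen, 2024) requires the neural net to be trained on a separate sample, although reusing one sample works better in experiments. Removing this requirement was left open. We prove a finite-sample guarantee in which the embedding, the kernel, and the bandwidths are chosen from the training data by an arbitrary algorithm. The price of reuse is a single additive term. For a ReLU net with $W$ parameters and $L$ layers whose learned embedding has smoothness $\alpha$ and intrinsic dimension $d'$, the squared error, measured uniformly over time, is
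$$O\Big(n^{-2\alpha/(2\alpha+d')}+\frac{WL\log(nW)}{n}\Big).$$
Thus even polynomially large nets attain the optimal rate with no log factor. Our general bound implies the earlier guarantee, and a matching lower bound shows that its additive term cannot be improved.

## 1. Introduction

Survival analysis predicts when an event such as death or device failure will occur, using data in which some event times are censored. Kernel methods do so by pooling the outcomes of training points that resemble the test point (Beran, 1981; Chen, 2019). Deep kernel survival analysis learns the notion of resemblance with a neural embedding (Chen, 2020). Survival kernets (Chen, 2024) make this approach scalable and interpretable by compressing the embedded training set into clusters, following Kpotufe and Verma (2017). The model has since been extended to competing risks (Shen and Chen, 2026).

Chen (2024) proves that survival kernets are rate optimal up to a log factor, provided that the embedding is independent of the data that form the clusters. In the same paper, this sample splitting lowers accuracy on all four benchmark datasets. The analysis without splitting is posed there as an open problem: once the neural net has seen the training labels, the embedded points are no longer independent.

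We solve this problem. Our guarantee has the following properties:

- **Training is a black box.** We do not require a global optimum, a particular loss, or bounded or sparse weights.
- **The cost of reuse is additive.** The complexity of the embedding class is added to the effective number of neighborhoods instead of multiplying it.
- **The cost is sharp.** A lower bound matches it up to an absolute constant.
- **The bound also improves the case with splitting**, as Table 1 shows.

*Table 1: Comparison of guarantees. Here $\Psi$ is the effective number of neighborhoods, $R$ is a ratio of kernel weights, $\theta$ is a lower bound on the probability of remaining at risk, $\kappa$ measures neighborhood overlap, and $\Gamma$ is the complexity of the embedding class.*

| | Chen (2024) | This paper |
|---|---|---|
| Error over time | averaged | supremum |
| Variance term with splitting | $R^4\theta^{-4}\,\Psi\log(n)/n$ | $R^2\theta^{-2}\,\Psi/n$ |
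| Variance term without splitting | not covered | $R^2\theta^{-2}\,(\Psi+\kappa(1+\Gamma))/n$ |
| Smoothness of the embedding | exact | approximate, in mean square |
| Sample size | above a threshold | any |

The closest results on data reuse concern regression and classification. Wager and Walther (2015) and Bettinger et al. (2026) bound local averages uniformly over data-dependent neighborhoods. Such pointwise bounds charge the complexity of the class to every neighborhood, which here would lead to the product $\Psi\Gamma/n$. For disjoint cells, the additive roles of the number of cells and the log-number of partitions go back to Lugosi and Nobel (1996). Kernet neighborhoods overlap, however, and counting the possible choices of cluster centers would cost $\log n$ per cluster.

In survival analysis, kernel estimators with an estimated finite-dimensional index have been studied asymptotically (Lopez et al., 2013; Zhao et al., 2017). Guarantees for deep Cox models assume proportional hazards and control of the optimization error (Zhong et al., 2022; Ghosal et al., 2026). We know of no earlier guarantee for survival kernets without splitting.

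Our main tool is a transfer lemma. If an exponential risk bound for each fixed embedding survives the planting of a few arbitrary points in the training set, then it also holds for a learned embedding. The lemma builds on the ghost samples of Vapnik and Chervonenkis (1971), the enlarged ghost samples of Devroye (1982), and the exchangeable priors of Catoni (2007). Foster et al. (2019) give related arguments for data-dependent hypothesis sets.

## 2. Background

**Model.** The training points $Z_i=(X_i,O_i)$, $i=1,\dots,n$, are i.i.d. copies of $Z=(X,O)$. The feature vector $X$ lies in a standard Borel space $\mathcal X$. The outcome is $O=(Y,D)$, where $Y=\min\{T,C\}$ and $D=\mathbf 1\{T\le C\}$ for a survival time $T\ge0$ and a censoring time $C\ge0$. We fix a time horizon $t_*>0$. All maps below are assumed measurable, and $c$ denotes an absolute constant whose value may change.

**Kaplan–Meier estimators.** For a finite signed measure $\mu$ on outcomes, write
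$$H_\mu(t)=\mu(Y\ge t),\qquad F_\mu(t)=\mu(Y\le t,\,D=1),\qquad \|\mu\|=\sup_{0\le t\le t_*}\max\{|H_\mu(t)|,|F_\mu(t)|\}.$$
Two probability measures are at distance at most $1$ in this seminorm. If $\mu$ is a finitely supported probability measure, its Kaplan–Meier curve is
$$S_\mu(t)=\prod_{s\le t}\Big(1-\frac{F_\mu(s)-F_\mu(s-)}{H_\mu(s)}\Big),\qquad\text{with }0/0=0.$$

**Survival kernets.** A *configuration* $\gamma=(\phi,\varepsilon,\sigma,\tau)$ consists of an embedding $\phi:\mathcal X\to\mathbb R^d$ and radii $\varepsilon\ge0$, $\sigma>0$, and $\tau\ge\sigma+\varepsilon$. The radius $\sigma$ is used only in the analysis. Given a nonincreasing function $K:[0,\infty)\to[0,\infty)$, the kernet is built as follows.

1. Set $U_i=\phi(X_i)$. For $i=1,\dots,n$ in turn, make $U_i$ an *exemplar* unless an earlier exemplar lies within distance $\varepsilon$ of it.
2. Let $q_i$ be the exemplar nearest to $U_i$, with ties going to the earliest. Thus $\|U_i-q_i\|_2\le\varepsilon$.
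3. For a test point $x$ with $u=\phi(x)$, give training point $i$ the weight $K(\|u-q_i\|_2)\mathbf 1\{\|u-q_i\|_2\le\tau\}$. Let $\widehat\mu_x$ be the weighted empirical distribution of the outcomes, and predict $\widehat S(t|x)=S_{\widehat\mu_x}(t)$. If all weights vanish, predict the unweighted Kaplan–Meier curve.

This is the estimator analyzed by Chen (2024), whose parameters correspond to $\varepsilon=\beta\tau$ and $\sigma=(1-\beta)\tau$ with $\beta\in(0,1)$.

**Prediction task.** As in that paper, the target is $\widetilde S(t|u)=\mathbb P(T>t\mid\phi(X)=u)$, where $(X,T)$ is a fresh data point and $\phi$ is held fixed. We use the error
$$\mathcal L=\int\sup_{0\le t\le t_*}\big|\widehat S(t|x)-\widetilde S(t|\phi(x))\big|^2\,d\mathbb P_X(x).$$
The error $\mathcal L_{\rm survival}$ of Chen (2024) averages over $[0,t_*]$ instead, so $\mathcal L_{\rm survival}\le\mathcal L$.

## 3. Theory of Survival Kernets Without Sample Splitting

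A *training rule* selects a configuration $\widehat\gamma=(\widehat\phi,\widehat\varepsilon,\widehat\sigma,\widehat\tau)$ from a class $\mathcal G$, using $Z_{1:n}$ and possibly independent randomness. The kernet is then built from the same $Z_{1:n}$. We first describe the embedding space (Section 3.1) and its relation to the outcomes (Section 3.2). We then state the guarantee (Section 3.3) and the lower bound (Section 3.4). Proofs are collected in Appendix A.

### 3.1 The Embedding Space

For a configuration $\gamma$, let $\mathbb P_U$ be the law of $U=\phi(X)$ and let $\mathcal U$ be its support. Write $B(u,r)$ for a closed ball and $p(u)=\mathbb P_U(B(u,\sigma))$. Define
$$\Psi_\gamma=\int\frac{d\mathbb P_U(u)}{p(u)},\qquad \kappa_\gamma=\sup_{z\in\mathbb R^d}\int_{B(z,\tau+\varepsilon)}\frac{d\mathbb P_U(u)}{p(u)}.$$
The first quantity counts neighborhoods. The second counts the neighborhoods that a single training point can influence. Quantities of this second kind appear in the consistency proofs of Stone (1977) and Devroye and Wagner (1980).

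**Assumption $\mathbf A^{\rm overlap}$.** *We have $\Psi_\gamma<\infty$ and $\kappa_\gamma\le\kappa$, where $\kappa\ge1$ is a constant.*

Following Chen (2024), we say that the embedding has *intrinsic dimension* $d'$ if $\mathbb P_U(B(u,r))\ge C_{d'}r^{d'}$ for all $u\in\mathcal U$ and $r\le r^*$. Whenever we use this condition, we take $\sigma\le r^*$. Let $N(r;\mathcal U)$ denote the $r$-covering number of $\mathcal U$.

**Claim 1.** *Every configuration satisfies*
$$\kappa_\gamma\le\Psi_\gamma\le N(\sigma/2;\mathcal U),\qquad \kappa_\gamma\le\Big(1+\frac{4(\tau+\varepsilon)}{\sigma}\Big)^d.$$
*If the intrinsic dimension is $d'$, then $\Psi_\gamma\le1/(C_{d'}\sigma^{d'})$. If also every ball of radius $r$ has mass at most $C'r^{d'}$, then $\kappa_\gamma\le(C'/C_{d'})((\tau+\varepsilon)/\sigma)^{d'}$.*

For fixed $d$ and $\beta$, all bounded embeddings therefore satisfy $\mathbf A^{\rm overlap}$ with one constant $\kappa$, whatever the data distribution and the bandwidth.

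**Definition 2.** The *pattern* of $\gamma$ on $x_1,\dots,x_m$ is the list of truth values of
$$\rho_{ij}\le\rho_{il},\qquad\rho_{ij}\le\varepsilon,\qquad\rho_{ij}\le\sigma,\qquad\rho_{ij}\le\tau\qquad(1\le i,j,l\le m),$$
where $\rho_{ij}=\|\phi(x_i)-\phi(x_j)\|_2$. Let $\Pi(m)$ be the largest number of patterns that $\mathcal G$ produces on $m$ points. The *complexity* of $\mathcal G$ is $\Gamma=\log\Pi(3n^3)$.

Clearly $\Gamma\le\log|\mathcal G|$. For neural nets with real weights, we have the following bound.

**Claim 3.** *Let $\phi$ range over the ReLU nets of a fixed architecture with $W$ parameters and $L$ layers, optionally followed by projection onto a fixed sphere centered at the origin. Let $\varepsilon,\sigma,\tau$ be arbitrary. Then $\Gamma\le cWL\log(2nW)$.*

A search over $J$ such architectures adds at most $\log J$.

### 3.2 Relating the Embedding to the Outcomes

**Assumption $\mathbf A^{\rm target}$.** *Given $U$, the times $T$ and $C$ are independent, $T$ is continuous, and $\mathbb P(Y\ge t_*\mid U)\ge\theta>0$ almost surely.*

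Chen (2024) uses all of these conditions; conditional independence given $U$ enters in the bias calculation there. Corollary 8 below needs them only given $X$.

A learned embedding may be only approximately smooth, so we measure its smoothness instead of assuming it. Let $\mu_u$ be the law of $O$ given $U=u$. For any family $(\nu_u)_{u\in\mathcal U}$ of outcome distributions, put
$$\omega=\sup\{\|\nu_u-\nu_{u'}\|:u,u'\in\mathcal U,\ \|u-u'\|_2\le\tau+\varepsilon\},\qquad\eta^2=\mathbb E\|\mu_U-\nu_U\|^2,$$
and define
$$\mathrm{bias}_\gamma=\inf_{(\nu_u)}\,(\omega^2+\kappa\eta^2).$$
We call the embedding *$\alpha$-Hölder* if, as in Chen (2024), the conditional densities of $T$ and $C$ given $U=u$ are Hölder continuous in $u\in\mathcal U$, with exponent $\alpha$ and constants $\lambda_T$ and $\lambda_C$.

**Claim 4.** *If the embedding is $\alpha$-Hölder and satisfies $\mathbf A^{\rm target}$, then $\mathrm{bias}_\gamma\le(\lambda_T+\lambda_C)^2t_*^2(\tau+\varepsilon)^{2\alpha}$.*

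### 3.3 Guarantee on Prediction Accuracy

**Theorem 5.** *Let $\widehat\gamma$ be the output of any training rule, and let the nonincreasing kernel $K$ depend on the data in any way. Suppose that, almost surely, $\widehat\gamma$ satisfies $\mathbf A^{\rm overlap}$ and $\mathbf A^{\rm target}$, and $0<K(0)\le R\,K(\widehat\sigma+\widehat\varepsilon)$, where $\kappa,\theta,R$ are nonrandom. Then the following hold for every $n\ge1$.*

*(a) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal L\le\frac{cR^2}{\theta^2}\left(\frac{\Psi_{\widehat\gamma}+\kappa\,(1+\Gamma+\log(1/\delta))}{n}+\mathrm{bias}_{\widehat\gamma}\right).$$

*(b) If $I$ denotes the mutual information between $\widehat\gamma$ and $Z_{1:n}$, then*
$$\mathbb E\mathcal L\le\frac{cR^2}{\theta^2}\left(\frac{\mathbb E\Psi_{\widehat\gamma}+\kappa\,(1+\min\{\Gamma,I\})}{n}+\mathbb E\,\mathrm{bias}_{\widehat\gamma}\right).$$

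The assumptions concern only the selected configuration, and the other members of $\mathcal G$ may be arbitrary. Since $\sigma+\varepsilon$ may be smaller than $\tau$, kernels with $K(\tau)=0$ are allowed. The use of mutual information in (b) follows Russo and Zou (2016) and Xu and Raginsky (2017).

For a pre-trained embedding, take $\mathcal G$ to be a singleton and $\kappa=\Psi_\gamma$. Claims 1 and 4 then give a stronger form of the main theorem of Chen (2024).

**Corollary 6 (With splitting).** *Fix an $\alpha$-Hölder embedding with intrinsic dimension $d'$ that satisfies $\mathbf A^{\rm target}$. Let $\varepsilon=\beta\tau$, $K(\tau)>0$, and*
$$\Psi=\min\Big\{N\big(\tfrac{(1-\beta)\tau}{2};\mathcal U\big),\ \frac{1}{C_{d'}((1-\beta)\tau)^{d'}}\Big\}.$$
*Then for every $n\ge1$,*
$$\mathbb E\mathcal L\le\frac{c\,K^2(0)}{\theta^2K^2(\tau)}\Big(\frac\Psi n+(\lambda_T+\lambda_C)^2t_*^2(1+\beta)^{2\alpha}\tau^{2\alpha}\Big).$$

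Using Claim 3 as well gives the rate without splitting.

**Corollary 7 (Without splitting).** *Train a net as in Claim 3 on $Z_{1:n}$ by any algorithm. Take $\tau=n^{-1/(2\alpha+d')}$, $\varepsilon=\beta\tau$, and $0<K(0)\le RK(\tau)$. Suppose that the learned embedding is $\alpha$-Hölder, has intrinsic dimension $d'$, and satisfies $\mathbf A^{\rm target}$, all with fixed constants. Then, for fixed $d,\beta,R$,*
$$\mathbb E\mathcal L=O\Big(n^{-2\alpha/(2\alpha+d')}+\frac{WL\log(2nW)}{n}\Big).$$

The first term is the rate that Chen (2024) identifies as optimal through the lower bound of Chagny and Roche (2014). Data reuse leaves this rate unchanged whenever $WL\log(2nW)=O(n^{d'/(2\alpha+d')})$.

We can also target the survival function given the raw features. Let $\mu^{\rm raw}_x$ be the law of $O$ given $X=x$.

**Corollary 8 (Raw features).** *Suppose that $\mathbf A^{\rm target}$ holds with $X$ in place of $U$. Then Theorem 5 holds for the target $\mathbb P(T>t\mid X=x)$ if $\eta^2$ is replaced by $\eta_{\rm raw}^2=\mathbb E\|\mu_X^{\rm raw}-\nu_{\phi(X)}\|^2$ in the definition of the bias.*

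**High-level proof overview.** The proof has three steps.

1. We bound the prediction error by a maximum of partial sums over the neighbors of the test point. This maximum does not involve $K$, and it depends on distances only through their pattern.
2. For a fixed configuration, we bound an exponential moment of the integrated squared maximum at scale $n/\kappa$. We integrate over the test point before applying concentration, which is why $\Gamma$ does not multiply $\Psi$. Planting $k$ arbitrary training points costs a factor of only $e^k$, even though they may change the entire clustering.
3. We shuffle the training data into a much larger ghost sample, paying once for each pattern. A shuffled training set contains only a few of the points on which the embedding was learned. We treat these as planted and apply step 2.

### 3.4 A Matching Lower Bound

The term $\kappa\Gamma/n$ is necessary, including its factor $\kappa$.

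**Theorem 9.** *Let $\kappa\ge3$ and $V\ge1$ be integers, and let $n\ge\kappa V$. There are a data distribution and a class $\mathcal G$ of $2^V$ configurations with the following properties. Every $\gamma\in\mathcal G$ has $\kappa_\gamma\le\Psi_\gamma=\kappa$ and $\mathrm{bias}_\gamma=0$, and satisfies $\mathbf A^{\rm target}$ with $\theta=1/2$. With $K\equiv1$, some training rule has*
$$\mathbb E\mathcal L\ge\mathbb E\mathcal L_{\rm survival}\ge\frac{\kappa V}{2304\,n}.$$
*For $\kappa=3$, the embeddings can be taken to be ReLU nets with one hidden layer and $6V+1$ parameters.*

On this instance, Theorem 5 gives $\mathbb E\mathcal L\le c\kappa V/n$, so the bounds match. Taking $V=\lfloor n/\kappa\rfloor$ keeps the error bounded away from zero. Hence the guarantee of Chen (2024) is false without splitting unless the embedding class or the training rule is restricted.

## 4. Discussion

Survival kernets can use the same data for embedding and prediction at an additive cost, and the order of this cost is sharp. Several limitations remain.

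**Quality of the embedding.** We do not prove that a particular training loss finds an informative embedding. Corollary 8 shows that if some smooth function of the learned embedding approximates the outcome distribution well, then the kernet inherits that accuracy.

**Very large nets.** When $W$ exceeds $n$, Claim 3 is uninformative and one must use the mutual information in Theorem 5(b). By Theorem 9, a useful bound in this regime needs more than a parameter count. Our constants are also large, and we have not optimized them.

**Other variants.** We analyze exact neighbor search with empirical cluster summaries. The summary fine-tuning step of Chen (2024) is not covered.

## Appendix A. Proofs

We prove the claims in Appendices A.1–A.3, the upper bounds in Appendix A.4, and the lower bound in Appendix A.5.

### A.1 Proof of Claim 1

If $A$ has diameter at most $\sigma$, then $p(u)\ge\mathbb P_U(A)$ on $A$, so $\int_Ad\mathbb P_U/p\le1$. Apply this to covers of $\mathcal U$ and of $B(z,\tau+\varepsilon)$ by balls of radius $\sigma/2$. By the usual volume argument, the second cover needs at most $(1+4(\tau+\varepsilon)/\sigma)^d$ balls. The inequality $\kappa_\gamma\le\Psi_\gamma$ is immediate, and the remaining bounds follow from $p\ge C_{d'}\sigma^{d'}$. ∎

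### A.2 Proof of Claim 3

We follow the layer-by-layer argument of Bartlett et al. (2019). It uses a form of Warren's bound stated there: $M$ polynomials $f_j$ of degree at most $\Delta$ in $w\le M$ variables produce at most $2(2eM\Delta/w)^w$ vectors $(\mathbf 1\{f_j>0\})_j$. Repeating each polynomial $w$ times gives the bound $2(2eM\Delta)^w$ for all $M\ge1$.

Fix $m$ inputs, and treat the parameters and the three radii as $w=W+3$ variables. Once the activation signs of the earlier layers are fixed, the inputs to the next layer are at most $mW$ polynomials of degree at most $L$. After $L-1$ rounds of subdividing the parameter space by these signs, the network outputs $\psi_1,\dots,\psi_m$ are polynomials of degree at most $L$ on each region. Without projection, the pattern is then decided by at most $4m^3$ polynomials of degree at most $2L$.

With projection, $\phi(x_i)=a\psi_i/\|\psi_i\|_2$ for a fixed radius $a$, where a zero output is replaced by a fixed unit vector. One more round decides which outputs vanish. The comparisons become
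$$\langle\psi_i,\psi_l\rangle\|\psi_j\|_2\le\langle\psi_i,\psi_j\rangle\|\psi_l\|_2,\qquad(2a^2-r^2)\|\psi_i\|_2\|\psi_j\|_2\le2a^2\langle\psi_i,\psi_j\rangle,$$
for $r\in\{\varepsilon,\sigma,\tau\}$. Each has the form $f\sqrt g\le f'\sqrt{g'}$ with polynomials of degree $O(L)$ and $g,g'>0$. It is decided by the signs of $\pm f$, $\pm f'$, and $\pm(f^2g-f'^2g')$.

In both cases there are at most $L+1$ rounds, each multiplying the number of regions by at most $(cm^3WL)^{W+3}$. Taking $m=3n^3$ and using $L\le W$ finishes the proof. ∎

### A.3 Proof of Claim 4

Take $\nu_u=\mu_u$, so that $\eta=0$. Let $S_T,S_C$ be the conditional tail functions and $f_T$ the conditional density of $T$. For $t\le t_*$, the functions $S_T(t|\cdot)$ and $S_C(t|\cdot)$ are $\alpha$-Hölder with constants $\lambda_Tt_*$ and $\lambda_Ct_*$. By conditional independence,
$$H_{\mu_u}(t)=S_T(t|u)S_C(t|u),\qquad F_{\mu_u}(t)=\int_0^tf_T(s|u)S_C(s|u)\,ds.$$
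Changing one factor at a time and using $\int f_T\le1$ gives $\|\mu_u-\mu_{u'}\|\le(\lambda_T+\lambda_C)t_*\|u-u'\|_2^\alpha$. ∎

### A.4 Proof of the Error Bound (Theorem 5)

#### A.4.1 Reduction to Partial Sums

The first lemma is a deterministic stability bound in the spirit of Bitouzé et al. (1999).

**Lemma 10 (Stability of Kaplan–Meier curves).** *Let $\nu$ be the outcome distribution generated by independent times $T$ and $C$. Suppose that $T$ has a continuous survival function $S$ and that $H_\nu(t_*)\ge\theta$. Then every finitely supported probability measure $\mu$ satisfies*
$$\sup_{t\le t_*}|S_\mu(t)-S(t)|\le3\|\mu-\nu\|/\theta.$$

*Proof.* Put $d\Lambda_\mu=dF_\mu/H_\mu$ and $d\Lambda_\nu=dF_\nu/H_\nu$. On $[0,t_*]$ we have $S\ge\theta$ and $d\Lambda_\nu=-dS/S$. Integration by parts applied to $S_\mu/S$ gives the Duhamel equation (Gill and Johansen, 1990),
$$S(t)-S_\mu(t)=\int_{[0,t]}S_\mu(s-)\frac{S(t)}{S(s)}\,d(\Lambda_\mu-\Lambda_\nu)(s).$$
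Substitute
$$d(\Lambda_\mu-\Lambda_\nu)=\frac{H_\nu-H_\mu}{H_\nu}\,d\Lambda_\mu+\frac{d(F_\mu-F_\nu)}{H_\nu}.$$
The first term contributes at most $\|\mu-\nu\|/\theta$ in absolute value, because $S(t)\le S(s)$ and $\int S_\mu(s-)\,d\Lambda_\mu(s)\le1$.

The second term contributes $\int_{[0,t]}fg\,d(F_\mu-F_\nu)$. Here $f(s)=S_\mu(s-)\in[0,1]$ is nonincreasing, and $g(s)=S(t)/(S(s)H_\nu(s))\in[0,1/\theta]$ is nondecreasing. Write
$$fg=\int_0^1\!\int_0^{1/\theta}\mathbf 1\{f>a,\ g>b\}\,db\,da.$$
Each set $\{f>a,\ g>b\}$ is an interval, whose mass under $d(F_\mu-F_\nu)$ is at most $2\|\mu-\nu\|$ in absolute value. So the second term contributes at most $2\|\mu-\nu\|/\theta$. ∎

Fix a configuration, a training sequence, and $u\in\mathbb R^d$. List the indices $i$ with $\|u-q_i\|_2\le\tau$ as $i_1,\dots,i_M$, in increasing order of $\|u-q_i\|_2$ with ties broken by index. Let
$$m=m(u)=|\{i:\|u-U_i\|_2\le\sigma\}|.$$
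As in Kpotufe and Verma (2017), the triangle inequality gives two facts. At least $m$ listed points have $\|u-q_i\|_2\le\sigma+\varepsilon$, and every listed point has $\|u-U_i\|_2\le\tau+\varepsilon$.

Write $\delta_O$ for the point mass at $O$. For an outcome distribution $\nu$, define
$$\operatorname{dev}(u,\nu)=\max_{1\le l\le M}\frac{\big\|\sum_{j\le l}(\delta_{O_{i_j}}-\nu)\big\|}{\max\{l,m\}}$$
if $m\ge1$, and $\operatorname{dev}(u,\nu)=1$ otherwise. This quantity lies in $[0,1]$ and is $1$-Lipschitz in $\nu$.

**Lemma 11 (One bound for all kernels).** *Let $\nu$ and $S$ be as in Lemma 10, and suppose that $0<K(0)\le RK(\sigma+\varepsilon)$. Then*
$$\sup_{t\le t_*}|\widehat S(t|x)-S(t)|\le\frac{3R}{\theta}\operatorname{dev}(\phi(x),\nu).$$

*Proof.* Let $u=\phi(x)$. The claim is trivial if $m=0$. Otherwise, let $w_1\ge\dots\ge w_M$ be the weights of the listed points and put $w_{M+1}=0$. Then $w_m>0$ and $w_1\le Rw_m$. Summation by parts gives
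$$\Big\|\sum_jw_j(\delta_{O_{i_j}}-\nu)\Big\|\le\operatorname{dev}(u,\nu)\sum_{l=1}^M(w_l-w_{l+1})\max\{l,m\}.$$
The last sum equals $mw_1+\sum_{j>m}w_j$, which is at most $R\sum_jw_j$. Hence $\|\widehat\mu_x-\nu\|\le R\operatorname{dev}(u,\nu)$, and Lemma 10 applies. ∎

For a training sequence $\mathbf z$, set
$$\mathcal E(\gamma,\mathbf z)=\int\operatorname{dev}(u,\mu_u)^2\,d\mathbb P_U(u).$$
Under the hypotheses of Theorem 5, Lemma 11 yields
$$\mathcal L\le9R^2\theta^{-2}\,\mathcal E(\widehat\gamma,Z_{1:n}).\tag{A.1}$$

#### A.4.2 A Fixed Configuration with Planted Points

A *$k$-planted sample* is a sequence of length $n$ in which $k$ specified positions hold arbitrary deterministic data points and the other positions hold i.i.d. copies of $Z$. Put
$$\lambda=\frac{n}{4000\kappa},\qquad r_\gamma=4000\Big(\frac{\kappa+27\Psi_\gamma}{n}+\mathrm{bias}_\gamma\Big).$$

**Proposition 12.** *If a fixed configuration $\gamma$ satisfies $\mathbf A^{\rm overlap}$, then every $k$-planted sample $\mathbf Z$ satisfies*
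$$\log\mathbb E\,e^{\lambda\mathcal E(\gamma,\mathbf Z)}\le\lambda r_\gamma+k.$$

We need two standard tools. The first is Corollary 3 of Boucheron et al. (2003). Let $G$ be a function of independent variables, and let $G^{(i)}$ be its value after the $i$-th variable is replaced by an independent copy. Let $\mathbb E'$ average over the copies. If
$$\sum_i\mathbb E'(G-G^{(i)})_+^2\le v\quad\text{almost surely},\tag{A.2}$$
then $\mathbb P(G>\mathbb EG+t)\le e^{-t^2/(4v)}$ for all $t>0$. Consequently, $\mathbb E\exp((G-\mathbb EG)_+^2/(8v))\le2$. For $G\ge0$ we have $G^2\le2(\mathbb EG)^2+2(G-\mathbb EG)_+^2$, so
$$\log\mathbb E\exp\Big(\frac{G^2}{16v}\Big)\le\log2+\frac{\mathbb EG^2}{8v}.\tag{A.3}$$

The second tool is a maximal inequality of Hájek–Rényi type.

**Lemma 13 (Partial sums of outcomes).** *Let $O_1,\dots,O_M$ be independent outcomes, and let $\xi_j=\delta_{O_j}-\operatorname{law}(O_j)$. For every integer $m\ge1$,*
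$$\mathbb E\max_{l\le M}\frac{\|\sum_{j\le l}\xi_j\|^2}{\max\{l,m\}^2}\le\frac{640}{m}.$$

*Proof.* Symmetrization with independent random signs $s_j$ gives
$$\mathbb E\Big\|\sum_{j\le l}\xi_j\Big\|^2\le4\,\mathbb E\Big\|\sum_{j\le l}s_j\delta_{O_j}\Big\|^2.$$
The seminorm is a supremum over two nested families of sets. Given the outcomes, the supremum over either family is at most the maximum absolute value of a simple random walk with $l$ steps. By Doob's inequality, this maximum has second moment at most $4l$. Hence $\mathbb E\|\sum_{j\le l}\xi_j\|^2\le32l$.

The seminorms of the partial sums form a submartingale, so Doob's inequality also gives $\mathbb E\max_{l\le r}\|\sum_{j\le l}\xi_j\|^2\le128r$. Split the range of $l$ into $l\le m$ and the blocks $2^{a-1}m<l\le2^am$ for $a\ge1$. The resulting bound is
$$\frac{128}{m}+\sum_{a\ge1}\frac{128\cdot2^am}{(2^{a-1}m)^2}=\frac{640}{m}.\qquad∎$$

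*Proof of Proposition 12.* If $k>n/2$, then $\lambda\mathcal E\le\lambda<k$ and we are done. Otherwise, let $J$ be the set of unplanted positions, so that $n'=|J|\ge n/2$. Put $v=4\kappa/n$, and fix a family $(\nu_u)$ with its quantities $\omega$ and $\eta$.

**Bounding the mass of sparse neighborhoods.** Let $m'(u)=|\{i\in J:\|u-U_i\|_2\le\sigma\}|$ and
$$G_0=\Big\|\Big(1-\frac{m'}{n'p}\Big)_+\Big\|_{L^2(\mathbb P_U)}.$$
Since $m'(u)$ is binomial with mean $n'p(u)$, we have $\mathbb EG_0^2\le\Psi_\gamma/n'\le2\Psi_\gamma/n$.

We check (A.2), which is trivial when $G_0=0$. Otherwise, let $f=(1-m'/(n'p))_+/G_0$. This function is nonnegative, has unit norm in $L^2(\mathbb P_U)$, and satisfies $G_0=\int f\,(1-m'/(n'p))\,d\mathbb P_U$. After $U_i$ is replaced by $U_i'$, integrating against the same $f$ gives a lower bound on $G_0^{(i)}$. Therefore
$$G_0-G_0^{(i)}\le\frac1{n'}\int_{B(U_i',\sigma)}\frac fp\,d\mathbb P_U.$$
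By Cauchy–Schwarz, the square of this integral is at most $\kappa\int_{B(U_i',\sigma)}(f^2/p)\,d\mathbb P_U$. By Fubini's theorem, the latter has mean $\kappa$ over $U_i'$. The sum in (A.2) is thus at most $\kappa/n'\le v$, and (A.3) gives
$$\log\mathbb E\,e^{G_0^2/(16v)}\le\log2+\Psi_\gamma/\kappa.\tag{A.4}$$
Let $\mathcal A=\{u\in\mathcal U:m'(u)\ge n'p(u)/2\}$. Then $\mathbb P_U(\mathcal A^c)\le4G_0^2$, and $m(u)\ge np(u)/4>0$ on $\mathcal A$.

**Bounding the influence of individual points.** Let $b_1,\dots,b_n\ge0$, and recall that the list $i_1,\dots,i_M$ depends on $u$. Cauchy–Schwarz and the definition of $\kappa_\gamma$ give
$$\int_{\mathcal A}\max_l\frac{(\sum_{j\le l}b_{i_j})^2}{\max\{l,m(u)\}^2}\,d\mathbb P_U(u)\le\sum_{i=1}^nb_i^2\int_{\mathcal A\cap B(U_i,\tau+\varepsilon)}\frac{d\mathbb P_U(u)}{m(u)}\le v\sum_{i=1}^nb_i^2.\tag{A.5}$$
This also covers planted points embedded outside $\mathcal U$, since the supremum defining $\kappa_\gamma$ runs over all of $\mathbb R^d$.

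**Bounding the outcome noise.** Condition on $U_1,\dots,U_n$. This fixes the exemplars, the neighbor lists, and $\mathcal A$. The outcomes $O_i$, $i\in J$, are now independent with laws $\mu_{U_i}$. On vectors $\zeta=(\zeta_1,\dots,\zeta_n)$ of finite signed measures, define the seminorm
$$\|\zeta\|_{\mathcal A}=\bigg(\int_{\mathcal A}\max_l\frac{\|\sum_{j\le l}\zeta_{i_j}\|^2}{\max\{l,m(u)\}^2}\,d\mathbb P_U(u)\bigg)^{1/2}.$$
By (A.5), $\|\zeta\|_{\mathcal A}^2\le v\sum_i\|\zeta_i\|^2$.

Set $\xi_i=\delta_{O_i}-\mu_{U_i}$ for $i\in J$ and $\xi_i=0$ otherwise, and let $G_1=\|\xi\|_{\mathcal A}$. Lemma 13 gives
$$\mathbb E[G_1^2\mid U_{1:n}]\le\int_{\mathcal A}\frac{640}{m(u)}\,d\mathbb P_U(u)\le\frac{2560\,\Psi_\gamma}{n}.$$

To check (A.2), we use the supporting-functional argument for suprema of sums (see Massart, 2000). By the Hahn–Banach theorem, there is a linear functional $\varphi$ with $|\varphi|\le\|\cdot\|_{\mathcal A}$ and $\varphi(\xi)=G_1$. Given replacement outcomes $O_i'$ for $i\in J$, let $\zeta^{(i)}$ have $i$-th entry $\delta_{O_i}-\delta_{O_i'}$ and all other entries zero. Then $G_1-G_1^{(i)}\le a_i:=\varphi(\zeta^{(i)})$, and
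$$\sum_ia_i^2=\varphi\Big(\sum_ia_i\zeta^{(i)}\Big)\le\Big(v\sum_ia_i^2\Big)^{1/2}.$$
Hence $\sum_ia_i^2\le v$. Applying (A.3) conditionally and then averaging gives
$$\log\mathbb E\,e^{G_1^2/(16v)}\le\log2+80\Psi_\gamma/\kappa.\tag{A.6}$$

**Combining the terms.** Let $b_i=\|\mu_{U_i}-\nu_{U_i}\|$ for $i\in J$ and $b_i=1$ otherwise. Since $e^y\le1+2y$ on $[0,1]$,
$$\log\mathbb E\,e^{\sum_ib_i^2}\le k+2n\eta^2.\tag{A.7}$$
For a listed index $i\in J$, we have $U_i\in\mathcal U$ almost surely, and
$$\delta_{O_i}-\mu_u=\xi_i+(\mu_{U_i}-\nu_{U_i})+(\nu_{U_i}-\nu_u)+(\nu_u-\mu_u),$$
where the third term has seminorm at most $\omega$. For a planted index, $\|\delta_{O_i}-\mu_u\|\le1=b_i$. We use these bounds on $\mathcal A$ and $\operatorname{dev}\le1$ elsewhere. Minkowski's inequality and (A.5) give
$$\sqrt{\mathcal E}\le2G_0+G_1+\Big(v\sum_ib_i^2\Big)^{1/2}+\omega+\eta,$$
and hence
$$\mathcal E\le20G_0^2+5G_1^2+5v\sum_ib_i^2+5(\omega^2+\eta^2).$$
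As $\lambda=1/(1000v)$, we have $60\lambda\le1/(16v)$ and $15\lambda v\le1$. Hölder's inequality with three equal exponents, together with (A.4), (A.6), and (A.7), now yields
$$\begin{aligned}\log\mathbb E\,e^{\lambda\mathcal E}&\le\tfrac13\Big(2\log2+\frac{81\Psi_\gamma}{\kappa}+k+2n\eta^2\Big)+5\lambda(\omega^2+\eta^2)\\&\le k+1+\frac{27\Psi_\gamma}{\kappa}+\frac n\kappa(\omega^2+\kappa\eta^2).\end{aligned}$$
Taking the infimum over $(\nu_u)$ completes the proof. ∎

#### A.4.3 From Fixed to Learned Configurations

The next lemma is not specific to survival analysis. Let $\ell(\gamma,\mathbf z,\mathbf w)\in[0,1]$ be a loss that depends on a sequence $\mathbf z$ of $n$ training points and a block $\mathbf w$ of $b$ test points. Define $\mathcal R(\gamma,\mathbf z)=\mathbb E\,\ell(\gamma,\mathbf z,\mathbf W)$, where $\mathbf W$ consists of $b$ i.i.d. copies of $Z$.

**Lemma 14 (Transfer).** *Let $\bar n=n+n^2b$ and $0<s\le n$. Assume the following.*

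*(i) On any $\bar n$ data points, $\mathcal G$ splits into at most $\Pi$ groups such that members of a group have the same loss for every choice of $\mathbf z$ and $\mathbf w$ from these points.*

*(ii) There are numbers $a_\gamma$ such that $\log\mathbb E\,e^{s\mathcal R(\gamma,\mathbf Z)}\le sa_\gamma+k$ for every $\gamma\in\mathcal G$, every $0\le k\le n$, and every $k$-planted sample $\mathbf Z$.*

*Then every training rule satisfies*
$$\mathbb E\exp\big(s(\mathcal R(\widehat\gamma,Z_{1:n})-a_{\widehat\gamma})\big)\le e^3\,\Pi.$$

*Proof.* By conditioning on its independent randomness, we may assume that the rule is deterministic. Extend the data to an i.i.d. sequence $Z_1,\dots,Z_{\bar n}$. A permutation $\pi$ of $\{1,\dots,\bar n\}$ arranges these points into a training sequence $Z_{\pi(1)},\dots,Z_{\pi(n)}$ followed by $n^2$ test blocks. Let $\bar\ell(\gamma,\pi)$ be the average loss over the blocks, and let $\widehat\gamma_\pi$ be the output of the rule on this training sequence. Define
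$$\Omega(\gamma)=\frac1{\bar n!}\sum_\pi e^{s\bar\ell(\gamma,\pi)}.$$

**Counting groups.** For each $\gamma$, $\Omega(\gamma)$ is a symmetric function of the $\bar n$ points. By exchangeability, the ratio $e^{s\bar\ell(\widehat\gamma_\pi,\pi)}/\Omega(\widehat\gamma_\pi)$ has the same law for every $\pi$.

For fixed data, this ratio is at most the sum of $e^{s\bar\ell(\gamma,\pi)}/\Omega(\gamma)$ over one representative $\gamma$ from each group in (i). Each summand averages to $1$ over $\pi$. It follows that
$$\mathbb E\big[e^{s\bar\ell(\widehat\gamma,\mathrm{id})}/\Omega(\widehat\gamma)\big]\le\Pi.$$
Now $\mathbb E[\bar\ell(\widehat\gamma,\mathrm{id})\mid Z_{1:n}]=\mathcal R(\widehat\gamma,Z_{1:n})$. Conditional Jensen's inequality, applied to the exponential and then to the logarithm, gives
$$\mathbb E\exp\Big(s\mathcal R(\widehat\gamma,Z_{1:n})-\log\mathbb E[\Omega(\widehat\gamma)\mid Z_{1:n}]\Big)\le\Pi.\tag{A.8}$$

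**Bounding the normalizer.** Condition on $Z_{1:n}$, which fixes $\widehat\gamma$. For a fixed $\pi$, the training sequence is $k(\pi)$-planted, where $k(\pi)=|\{j\le n:\pi(j)\le n\}|$.

At most $n$ of the $n^2$ test blocks contain an original point, and together they contribute at most $1/n$ to $\bar\ell$. The other blocks are independent copies of $\mathbf W$ and are independent of the training sequence. Hoeffding's lemma for these blocks, followed by (ii), gives
$$\mathbb E\big[e^{s\bar\ell(\widehat\gamma,\pi)}\mid Z_{1:n}\big]\le\exp\Big(\frac sn+\frac{s^2}{8n^2}+sa_{\widehat\gamma}+k(\pi)\Big).$$

Under a uniformly random permutation, any $r$ specified positions all receive original points with probability at most $(n/\bar n)^r$. Expanding $e^{k(\pi)}=\prod_{j\le n}(1+(e-1)\mathbf 1\{\pi(j)\le n\})$ and using $\bar n\ge n^2$, we get
$$\frac1{\bar n!}\sum_\pi e^{k(\pi)}\le\Big(1+\frac{(e-1)n}{\bar n}\Big)^n\le e^{e-1}.$$
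Therefore
$$\log\mathbb E[\Omega(\widehat\gamma)\mid Z_{1:n}]\le sa_{\widehat\gamma}+\tfrac98+e-1\le sa_{\widehat\gamma}+3.$$
Substituting this into (A.8) proves the lemma. ∎

#### A.4.4 Completing the Proof

Remove from $\mathcal G$ the configurations that violate $\mathbf A^{\rm overlap}$. This does not increase $\Gamma$, and it changes the training rule only on a null set.

Lemma 14 does not apply to $\mathcal E$ directly, because the pattern does not determine $\mu_u$. We therefore estimate $\mu_u$ within each test block. Take $b=n+1$ and write $\mathbf w=(z_0',z_1',\dots,z_n')$, with feature vectors $x_j'$. Put $u_0=\phi(x_0')$. Let $\widehat\nu$ be the empirical distribution of the outcomes of those $z_j'$, $j\ge1$, with $\|\phi(x_j')-u_0\|_2\le\sigma$. If there are none, let $\widehat\nu$ be a fixed distribution. Define
$$\ell(\gamma,\mathbf z,\mathbf w)=\operatorname{dev}(u_0,\widehat\nu)^2,$$
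where $\operatorname{dev}$ is computed from $\gamma$ and $\mathbf z$.

**Checking (i).** On fixed data points, the pattern determines which points are exemplars, the cluster assignments, the ordered neighbor list, $m(u_0)$, and $\widehat\nu$. Hence it determines $\ell$. Since $\bar n=n+n^2(n+1)\le3n^3$, condition (i) holds with $\Pi=e^\Gamma$.

**Checking (ii).** Consider the configuration $\gamma'=(\phi,0,\sigma,\sigma)$. It satisfies $\mathbf A^{\rm overlap}$ and has $r_{\gamma'}\le r_\gamma$. Let $\operatorname{dev}'$ be computed from $\gamma'$ and the training sequence $z_1',\dots,z_n'$. Taking $l=M=m$ in its definition shows that $\|\widehat\nu-\mu_{u_0}\|\le\operatorname{dev}'(u_0,\mu_{u_0})$, and this also holds when $m=0$. Proposition 12 with $k=0$ and Jensen's inequality then give
$$\mathbb E_{\mathbf W}\|\widehat\nu-\mu_{u_0}\|^2\le r_\gamma.$$
As $\operatorname{dev}$ is $1$-Lipschitz in its second argument, every training sequence $\mathbf z$ satisfies
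$$\mathcal R(\gamma,\mathbf z)\le2\mathcal E(\gamma,\mathbf z)+2r_\gamma,\qquad\mathcal E(\gamma,\mathbf z)\le2\mathcal R(\gamma,\mathbf z)+2r_\gamma.\tag{A.9}$$
The first inequality and Proposition 12 verify (ii) with $s=\lambda/2$ and $a_\gamma=4r_\gamma$.

**Deriving the bounds.** Lemma 14 and the second inequality in (A.9) give
$$\mathbb E\exp\Big(\frac\lambda4\big(\mathcal E(\widehat\gamma,Z_{1:n})-10r_{\widehat\gamma}\big)\Big)\le e^{3+\Gamma}.\tag{A.10}$$
By Markov's inequality, with probability at least $1-\delta$,
$$\mathcal E(\widehat\gamma,Z_{1:n})\le10r_{\widehat\gamma}+\frac4\lambda\big(3+\Gamma+\log(1/\delta)\big).$$
Together with (A.1), this proves (a). Applying Jensen's inequality to (A.10) proves (b) with $\Gamma$.

For the bound with $I$, let $f(\gamma,\mathbf z)=\lambda(\mathcal E(\gamma,\mathbf z)-r_\gamma)$, and let $Z'_{1:n}$ be an independent copy of the data. The Donsker–Varadhan inequality states that
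$$\mathbb Ef(\widehat\gamma,Z_{1:n})\le I+\log\mathbb E\,e^{f(\widehat\gamma,Z'_{1:n})}.$$
The last term is at most $0$ by Proposition 12. Hence $\mathbb E\,\mathcal E(\widehat\gamma,Z_{1:n})\le\mathbb Er_{\widehat\gamma}+I/\lambda$, which completes (b). ∎

#### A.4.5 Proof of Corollary 8

Fix $\gamma$ and a family $(\nu_u)$. Since $\mu_U=\mathbb E[\mu_X^{\rm raw}\mid U]$, Jensen's inequality gives $\eta\le\eta_{\rm raw}$. The triangle inequality then gives $\mathbb E\|\mu_X^{\rm raw}-\mu_U\|^2\le4\eta_{\rm raw}^2$.

Apply Lemma 11 with $\nu=\mu_x^{\rm raw}$ and use the Lipschitz property of $\operatorname{dev}$. The error for the raw target is at most
$$18R^2\theta^{-2}\big(\mathcal E(\gamma,\mathbf z)+4\eta_{\rm raw}^2\big).$$
This holds for every $\gamma$, $\mathbf z$, and $(\nu_u)$. Our bounds on $\mathcal E(\widehat\gamma,Z_{1:n})$ did not use $\mathbf A^{\rm target}$, so they still apply. The result follows because $\kappa\ge1$. ∎

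### A.5 Proof of the Lower Bound (Theorem 9)

**Construction.** Let $d=\kappa-2$ and $p=1/\kappa$. The raw feature space consists of the points $j\in\{1,\dots,d\}$, each of mass $p$, and the points $(l,a)\in\{1,\dots,V\}\times\{0,1\}$, each of mass $p/V$. Let $X,T,C$ be independent, with $T$ uniform on $[0,1]\cup[3,4]$ and $C$ uniform on $[5,6]$. Take $t_*=2$.

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d$. For $\mathbf a\in\{0,1\}^V$, define
$$\phi_{\mathbf a}(j)=\mathbf e_j,\qquad\phi_{\mathbf a}(l,a_l)=0,\qquad\phi_{\mathbf a}(l,1-a_l)=-3\mathbf e_1,$$
and take $\varepsilon=\sigma=1/2$ and $\tau=1$.

Each embedding is uniformly distributed on $\kappa$ points at mutual distances at least $1$, so $\kappa_\gamma\le\Psi_\gamma=\kappa$. The outcomes are independent of the features, so the bias vanishes and $\mathbf A^{\rm target}$ holds with $\theta=1/2$.

Put $s_i=1$ if $Y_i>2$ and $s_i=-1$ otherwise, and let
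$$A_{l,a}=\sum_is_i\mathbf 1\{X_i=(l,a)\}.$$
The training rule chooses each $a_l$ to maximize $A_{l,a_l}$.

**Bounding the error.** Every occupied location is an exemplar. The prediction at $x=j$ therefore pools exactly the training points embedded at $\mathbf e_j$ or at $0$. Let $M$ be their number and $A$ the sum of their signs. No point is censored, so when $M\ge1$,
$$\widehat S(t|j)-\widetilde S(t|\mathbf e_j)=\frac A{2M}\qquad\text{for }t\in[1,2].$$

Let $\Delta=A_{1,0}-A_{1,1}$. The points at $\mathbf e_j$ contribute mean zero to $A$, so
$$\mathbb EA=V\,\mathbb E\max\{A_{1,0},A_{1,1}\}=\tfrac V2\,\mathbb E|\Delta|.$$
The variable $\Delta$ is a sum of i.i.d. symmetric variables with values in $\{-1,0,1\}$. Its variance is $y=2np/V\ge2$, and $\mathbb E\Delta^4\le y+3y^2\le4y^2$. Hölder's inequality gives
$$\mathbb E|\Delta|\ge\frac{y^{3/2}}{(\mathbb E\Delta^4)^{1/2}}\ge\frac{\sqrt y}{2},$$
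and hence $(\mathbb EA)^2\ge npV/8$.

The count $M$ is at most the number of training points whose feature is $j$ or any pair $(l,a)$. That number is binomial with parameters $n$ and $3p$. Since $np\ge1$, we get $\mathbb EM^2\le12(np)^2$. As $A=0$ when $M=0$, Cauchy–Schwarz gives
$$\mathbb E\big[(A/M)^2\mathbf 1\{M\ge1\}\big]\ge\frac{(\mathbb EA)^2}{\mathbb EM^2}\ge\frac V{96np}.$$
The test points $1,\dots,d$ have total mass $dp$, and $[1,2]$ is half of the time interval. Using $d\ge\kappa/3$, we conclude that
$$\mathbb E\mathcal L_{\rm survival}\ge dp\cdot\frac12\cdot\frac14\cdot\frac V{96np}=\frac{dV}{768n}\ge\frac{\kappa V}{2304n}.$$

Finally, let $\kappa=3$ and place the $2V+1$ raw points on the real line. Any real function on these points is interpolated by a net with one hidden layer of $2V$ ReLU units, which has $6V+1$ parameters. ∎
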